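# Protein Threading by Linear Programming: A Counting Proof for the Clique Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Xu [Xu *et al.*, 2004] showed that two standard families of cuts on the position variables cannot strengthen the linear relaxation used by the threading program RAPTOR. Every clique inequality on these variables follows from the constraints, and their conflict graph has no odd hole. This paper gives short, self-contained proofs of both statements under the original hypotheses. The clique theorem becomes a single count. For a template with $M$ cores, the position variables have total weight $M$, and the complement of any clique contains $M-1$ disjoint sets, each of weight at least one. The proof uses no induction, flow decomposition or integrality theorem. The absence of odd holes follows from the classical parity argument for partial orders.

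**Keywords:** Protein Threading, Linear Relaxation, Clique Inequality, Odd Hole

## 1 Introduction and Previous Work

*Protein threading* predicts the structure of a protein by aligning its sequence to templates of known structure. With pairwise contacts and variable gaps, finding a best alignment is NP-hard [Lathrop, 1994]. The program RAPTOR [Xu *et al.*, 2003] treats this task as an integer program. Xu, Li and Xu [Xu *et al.*, 2004] found that its linear relaxation gave an integral optimum on about 99 percent of their test instances. Their main theoretical result, offered as a partial explanation, is that the relaxation implies every clique inequality on the position variables. A companion theorem rules out odd holes.

We first recall their model. A template is a series of cores $c_1,\dots,c_M$ with positive lengths $len_i$, and $loc_i=\sum_{h<i}len_h$. Core $c_i$ may start at any sequence position in a finite set $D[i]$. The contact map graph $CMG$ has the cores as vertices. By definition it contains every edge $(c_i,c_{i+1})$, and its other edges are arbitrary.

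For $i<j$, cores $c_i$ and $c_j$ may start at positions $l$ and $k$ together exactly when $l+loc_j-loc_i-k<0$. As is customary (see [Yanev *et al.*, 2006]), we pass to the *relative positions* $p=l-loc_i$ and $q=k-loc_j$, so that this condition reads $p<q$. This only renames the variables. From now on, positions are relative, and a position of $c_i$ ranges over $D[i]-loc_i$.

**Definition 1.** *An alignment is a choice of positions $p_1<p_2<\dots<p_M$ for the cores $c_1,\dots,c_M$.*

The variable $x_{i,p}$ indicates that $c_i$ is placed at $p$. For each edge $(c_i,c_j)$ of $CMG$ with $i<j$, and each pair of positions $p<q$, the variable $y_{(i,p)(j,q)}$ indicates that $c_i$ is placed at $p$ and $c_j$ at $q$. The linear relaxation has the following constraints, for all cores, edges and positions:

$$\sum_{p}x_{i,p}=1; \tag{1}$$

$$\sum_{q:\,q>p}y_{(i,p)(j,q)}=x_{i,p}; \tag{2}$$

$$\sum_{p:\,p<q}y_{(i,p)(j,q)}=x_{j,q}; \tag{3}$$

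$$x_{i,p}\ge 0; \tag{4}$$

$$y_{(i,p)(j,q)}\ge 0. \tag{5}$$

The objective is linear in $x$ and $y$. Its coefficients play no role here.

The original proof of the clique theorem starts from several lemmas on conflicts. It handles cliques on two cores by induction on the distance between the cores, and then maximal cliques by a second induction on the number of cores. Both inductions add two clique inequalities and subtract an instance of Constraint 1.

A second route passes through integrality. Andonov *et al.* [Andonov *et al.*, 2004] formulated threading in terms of network flows. Yanev *et al.* [Yanev *et al.*, 2006, Proposition 1] showed that the polytope defined by the assignment constraints, nonnegativity and cumulative inequalities between consecutive cores is integral. They argue by total unimodularity or, alternatively, by decomposing a flow into paths. The clique theorem can be deduced from this result, since an alignment uses at most one variable of a clique. It can be deduced in the same way from the path decomposition in the proof of Theorem 3 of [Xu *et al.*, 2004]. These deductions first establish the stronger fact that every feasible $x$ is a convex combination of alignments.

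The proof below needs neither the inductions nor that stronger fact. It uses one inequality between consecutive cores, derived in a line. This inequality is known: it is equivalent to the base case of Lemma 8 of [Xu *et al.*, 2004], and it corresponds to the cumulative inequality of Yanev *et al.* The contribution here is the observation that $M-1$ instances of it have disjoint supports, all outside the given clique. Adding them proves the theorem.

Section 2 proves the clique theorem and the odd hole theorem. For completeness it also gives a standard short proof of the remaining theorem of [Xu *et al.*, 2004], on contact graphs that are paths. Section 3 concludes.

## 2 Theoretical Analysis

The theorems are numbered as in [Xu *et al.*, 2004]. Their proofs are independent of one another and rely on no cited result.

### 2.1 Clique Inequalities

In absolute positions $l$ and $k$, Xu *et al.* say that two different variables of cores $c_i$ and $c_j$ conflict if $(loc_i-loc_j)(l+loc_j-loc_i-k)\le 0$. The first factor has the sign of $i-j$, and the second equals $p-q$. Their definition is therefore the following one.

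**Definition 2.** *Two different variables $x_{i,p}$ and $x_{j,q}$ conflict if $(i-j)(p-q)\le 0$. The graph $G_x$ has the $x$ variables as vertices and the conflicting pairs as edges.*

**Definition 3.** *The weight $S(Z)$ of a set $Z$ of $x$ variables is their sum. An $x$-clique inequality is an inequality $S(K)\le 1$, where $K$ is a clique of $G_x$.*

**Theorem 1.** *Every solution of Constraints 1–5 satisfies every $x$-clique inequality.*

*Proof.* Let $K$ be a clique. For $1\le i<M$, let $t_i$ be the smallest position used by a member of $K$ on the cores $c_1,\dots,c_i$, or $+\infty$ if there is no such member. Then $t_1\ge t_2\ge\dots\ge t_{M-1}$. Put

$$B_i=\{x_{i,p}: p<t_i\}\ \cup\ \{x_{i+1,q}: q>t_i\}.$$

*The sets $K,B_1,\dots,B_{M-1}$ are pairwise disjoint.* A member $x_{i,p}$ of $K$ has $p\ge t_i$ by definition. A member $x_{i+1,q}$ of $K$ has $q\le t_i$, because it conflicts with all members on earlier cores. So $K$ misses $B_i$. Only consecutive sets $B_{i-1},B_i$ involve a common core, and a common variable $x_{i,p}$ would have $t_{i-1}<p<t_i$, which is impossible.

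*Each $B_i$ has weight at least one.* Every pair $p<q$ satisfies $p<t_i$ or $q>t_i$. Hence the constraints for the edge $(c_i,c_{i+1})$ give

$$S(B_i)\overset{(2),(3)}{=}\sum_{\substack{p<q\\ p<t_i}}y_{(i,p)(i+1,q)}+\sum_{\substack{p<q\\ q>t_i}}y_{(i,p)(i+1,q)}\ \overset{(5)}{\ge}\ \sum_{p<q}y_{(i,p)(i+1,q)}\overset{(2),(1)}{=}1 .$$

By Constraints 4 and 1, the $x$ variables are nonnegative and have total weight $M$. Therefore $S(K)\le M-(M-1)=1$. ∎

### 2.2 Odd Holes

An *odd hole* is a chordless cycle of odd length at least five. The next proof is the classical argument that comparability graphs have no odd holes (see [Golumbic, 1980]). The same parity step opens the proof of Xu *et al.*, which then needs a further case analysis for variables on a common core. Ordering those variables as well removes that analysis.

**Theorem 2.** *The graph $G_x$ has no odd hole.*

*Proof.* Write $x_{i,p}\preceq x_{j,q}$ if $i\le j$ and $p\ge q$. This is a partial order, and by Definition 2 two different variables conflict exactly when they are comparable. Walk around a cycle of odd length at least five. Each step goes up or down in this order, and the directions cannot alternate all the way around. So some three consecutive vertices satisfy $u\prec v\prec w$ or $u\succ v\succ w$. Then $u$ and $w$ are comparable, and $uw$ is a chord. ∎

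*Remark.* Some formulations, including that of Yanev *et al.*, let consecutive cores touch. An alignment then has $p_1\le\dots\le p_M$, the $y$ variables are indexed by pairs $p\le q$, and variables on cores $i<j$ conflict when $p>q$. Both proofs carry over. In Theorem 1, use $q\ge t_i$ in the definition of $B_i$. In Theorem 2, let $x_{i,p}\prec x_{j,q}$ mean that $i\le j$ and $p>q$.

### 2.3 Integrality When the Contact Graph Is a Path

No novelty is claimed in this subsection. The proof is the standard construction of a Markov chain from consistent marginals (see [Wainwright & Jordan, 2008]).

**Theorem 3.** *If the only edges of $CMG$ are the edges $(c_i,c_{i+1})$, then every vertex of the polytope defined by Constraints 1–5 is integral. In particular, every basic optimal solution is integral.*

*Proof.* Given a feasible point $(x,y)$, draw a random alignment as follows. Choose $p_1=p$ with probability $x_{1,p}$. Given $p_i=p$, choose $p_{i+1}=q>p$ with probability $y_{(i,p)(i+1,q)}/x_{i,p}$. Only positions with positive $x$ value are reached, by Constraint 3, and the transition probabilities sum to one, by Constraint 2.

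If $\Pr[p_i=p]=x_{i,p}$ for all $p$, then $\Pr[p_i=p,\ p_{i+1}=q]=y_{(i,p)(i+1,q)}$, both sides being zero when $x_{i,p}=0$. Constraint 3 then gives $\Pr[p_{i+1}=q]=x_{i+1,q}$. By induction, $(x,y)$ is the mean of the indicator vector of the random alignment. It is thus a convex combination of integral feasible points, and if it is a vertex it equals one of them. ∎

Xu *et al.* state this theorem for "the optimal solution". When several alignments tie, this has to mean a basic solution, because their average is optimal and fractional.

## 3 Conclusion

Every $x$-clique inequality of the RAPTOR relaxation follows by subtracting $M-1$ inequalities with disjoint supports from the sum of the $M$ assignment constraints, and then dropping nonnegative terms. The count uses only the edges between consecutive cores, so it applies to every contact graph of the model and to arbitrary sets $D[i]$. Odd holes are absent because conflict is comparability in a partial order. Like the original theorems, these results show that two families of cuts are redundant. They do not explain why the relaxation is so often integral on real templates with contacts between distant cores.
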